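\documentclass[letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\indic}{\mathbb{I}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Limit and sharp threshold for the repetition-free\\
longest common subsequence of random sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take two sequences of $n$ independent uniform symbols from a $k$-ary alphabet,
and let $R_n$ be the largest length of a common subsequence in which no symbol
is repeated. Fernandes and Kiwi proved that
$\liminf\EE(R_n)/k\geq 1-e^{-\rho}$ when $k\to\infty$ and
$n=\frac12\rho k\sqrt{k}$, and that $R_n=k$ with high probability once $n$
is a large enough multiple of $k\sqrt{k}\ln k$.
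We show that, for each fixed $\rho>0$, the ratio $R_n/k$ converges to a
constant $f(\rho)$, with exponentially small tails. The function $f$ is concave,
and $f(\rho)=\rho-\rho^2/8+o(\rho^2)$ as $\rho\to0$.
We also show that no logarithm is needed for the event $R_n=k$: it has a sharp
threshold at $n=c\,k\sqrt{k}$, for a constant $c$ with $\ln2\leq c<1$.
We bound $f$ and $c$ from both sides, but do not find them in closed form.
\end{abstract}

\section{Introduction}\label{sec:intro}
Duplicated genes complicate the comparison of genomes. In Sankoff's exemplar
model~\cite{Sankoff}, only one copy from each gene family is retained before
the comparison is made. With this model in mind, Adi et al.~\cite{Adi}
proposed to compare two sequences through a \emph{repetition-free} Longest
Common Subsequence (LCS), that is, a longest one among the common subsequences
whose symbols are all distinct. To judge whether an observed value of this
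measure is significant, one has to know its value on unrelated sequences.

Let then $R_n$ be the length of a repetition-free LCS of two sequences of $n$
symbols, all independent and uniform over a $k$-ary alphabet. For the ordinary
LCS, Kiwi, Loebl, and Matou\v{s}ek~\cite{KLM} proved that the expected length
is asymptotic to $2n/\sqrt{k}$ when $k$ and $n/\sqrt{k}$ tend to infinity.
Since $R_n\leq k$, the ban on repetitions must be felt when $n$ reaches the
order $k\sqrt{k}$. Fernandes and Kiwi~\cite{FK} distinguished three regimes.
If $\sqrt{k}\ll n\ll k\sqrt{k}$, then $\EE(R_n)\sim 2n/\sqrt{k}$.
If $n=\frac12\rho k\sqrt{k}$, then $\liminf\EE(R_n)/k\geq1-e^{-\rho}$.
If $n=(\frac12+\xi)k\sqrt{k}\ln k$ with $\xi>0$, then
$\PP(R_n\neq k)\leq2k^{-\xi}$ for large $k$.
We know of no later improvement. The nearest work we are aware of is by
Ganesan~\cite{Ganesan}. It concerns a different model, a complete bipartite graph
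with independently colored edges. For sufficiently many colors, linear in the
number of vertices, it places the size of a largest rainbow noncrossing matching
between two constant fractions of the number of colors.

The results of~\cite{FK} do not tell whether there is a limit in the middle regime,
nor where the last regime really begins. We answer both questions.

\begin{theorem}\label{th:main}
There are a continuous, nondecreasing, concave function $f:(0,\infty)\to(0,1]$
and a constant $\rho_c$, with
\[
2\ln 2\leq\rho_c<2
\qquad\text{and}\qquad
f(\rho)=1\iff\rho\geq\rho_c,
\]
such that the following hold whenever $k\to\infty$ and
$2n/(k\sqrt{k})\to\rho\in(0,\infty)$.
\begin{itemize}
\item $\EE(R_n)/k\to f(\rho)$. Moreover, for every $\eps>0$ and all large $k$,
\[
\PP\big(|R_n-f(\rho)k|\geq\eps k\big)\leq e^{-\eps^2k}.
\]
\item If $\rho<\rho_c$, then $\PP(R_n=k)\leq e^{-\Omega(k)}$.
If $\rho>\rho_c$, then $\PP(R_n\neq k)=e^{-\Theta(\sqrt{k})}$.
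\item For $0<\rho\leq2$,
\begin{equation}\label{eq:explicit}
\rho-\frac{\rho^2}{4}\ \leq\ f(\rho)\ \leq\
\inf_{m\geq0}\left(\rho e^{-m/2}+1-(1+m)e^{-m}\right).
\end{equation}
Furthermore, $f(\rho)=\rho-\rho^2/8+o(\rho^2)$ as $\rho\to0$.
\end{itemize}
\end{theorem}

In particular, two random sequences of length $k\sqrt{k}$ already have, with
high probability, a permutation of the whole alphabet as a common subsequence.
So the range of lengths between $k\sqrt{k}$ and $k\sqrt{k}\ln k$ contains no
transition. The lower bound in~\eqref{eq:explicit} exceeds $1-e^{-\rho}$
throughout $(0,2]$. The upper bound gives $f(\rho)<\rho$, so the estimate
$\EE(R_n)\sim2n/\sqrt{k}$ does not extend to any $n$ of order $k\sqrt{k}$.
Theorem~\ref{th:upper} below is a stronger upper bound. At $\rho=1$, for example,
we obtain $0.75\leq f(1)\leq0.834$, where the previous bounds were
$0.632\ldots$ and $1$. The exact values of $f(\rho)$ for $\rho<\rho_c$, and of
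$\rho_c$, remain open.

Our main device is to change the model one symbol at a time. This is a form of
the interpolation method of Guerra and Toninelli~\cite{GT}, in the combinatorial
version of Bayati, Gamarnik, and Tetali~\cite{BGT}, and it is also close to
McDiarmid's comparison argument for clutter percolation~\cite{McD80}.
The upper bound follows the interpolation bounds for diluted spin systems of
Franz and Leone~\cite{FL} and Panchenko and Talagrand~\cite{PT}.
Cutting the sequences into aligned segments comes from~\cite{KLM,FK}.
For the coefficient $1/8$ we use Hammersley's particle process~\cite{AD}, and a
version on a circle of the multi-line process of Ferrari and Martin~\cite{FM}.

\medskip\noindent
\textbf{Organization: }
Section~\ref{sec:models} sets up two Poisson models and a tool for comparing
them. In Section~\ref{sec:limit} we construct $f$, and in
Section~\ref{sec:upper} we bound it from above. Section~\ref{sec:chains} shows
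that about half of the points of a nearly longest chain can be replaced locally.
Section~\ref{sec:lower} contains the lower bounds on $f$. In
Section~\ref{sec:tails} we return to sequences of fixed length, and complete the
proof of Theorem~\ref{th:main}.

\section{Background on Poisson models}\label{sec:models}
A \emph{chain} is a finite set of points of the plane that can be listed so that
both coordinates strictly increase. We call the coordinates \emph{abscissa} and
\emph{height}, and write $|U|$ for the Lebesgue measure of an open set $U$.
Given finite sets $P_1,\ldots,P_k\subset\RR^2$, regard the points of $P_c$ as
carrying the symbol $c$. Let $Q(P_1,\ldots,P_k)$ be the largest size of a
\emph{repetition-free} chain, one that takes at most one point from each $P_c$.
If $P_c$ is the set of pairs of positions where two sequences both show $c$, this
is the length of their repetition-free LCS.

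The \emph{insertion region} $U$ of $P_1,\ldots,P_j$ is the set of points that can
be added to some largest repetition-free chain so as to give a longer chain.
It is open, and for every finite set $P$,
\begin{equation}\label{eq:insert}
Q(P_1,\ldots,P_j,P)=Q(P_1,\ldots,P_j)+\indic_{\{P\cap U\neq\emptyset\}}.
\end{equation}
For random finite sets, write $P\preceq P'$ if
$\PP(P\cap U=\emptyset)\geq\PP(P'\cap U=\emptyset)$ for all open sets $U$.

\begin{lemma}\label{lem:compare}
Let $P_1,\ldots,P_k$ be independent, let $P'_1,\ldots,P'_k$ be independent, and
suppose that $P_c\preceq P'_c$ for all $c$. Then
$\EE\,Q(P_1,\ldots,P_k)\leq\EE\,Q(P'_1,\ldots,P'_k)$.
\end{lemma}
\begin{proof}
Take the two families independent, and replace $P_c$ by $P'_c$ for one $c$ at a
time. Conditionally on the other $k-1$ sets, \eqref{eq:insert} shows that the
expectation does not decrease.
\end{proof}

For $\rho>0$ put $\mu=\rho\sqrt{k}/2$. We consider two models in the square
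$[0,\mu]^2$.
\begin{itemize}
\item \textbf{Word model:} Let $X_1,Y_1,\ldots,X_k,Y_k$ be independent Poisson
processes of rate one on $(0,\infty)$, and let
$P_c=(X_c\times Y_c)\cap[0,\mu]^2$. We denote the value of $Q$ by $W_k(\rho)$.
\item \textbf{Point model:} Let the $P_c$ be independent Poisson processes of
intensity one in $[0,\mu]^2$. We denote the value of $Q$ by $Q_k(\rho)$.
\end{itemize}
Rescaling does not affect chains. Thus $Q_k(\rho)$ arises whenever each of $k$
symbols independently has a Poisson number, of mean $\rho^2k/4$, of uniform
points in a common square.

By~\eqref{eq:insert}, changing one $P_c$ changes $Q$ by at most one. The bounded
differences inequality~\cite{McD89} then gives, for $Z=W_k(\rho)$ or
$Z=Q_k(\rho)$ and $t\geq0$,
\begin{equation}\label{eq:conc}
\PP(Z-\EE Z\geq t)\leq e^{-2t^2/k},\qquad
\PP(Z-\EE Z\leq-t)\leq e^{-2t^2/k}.
\end{equation}

\begin{lemma}\label{lem:depoisson}
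Suppose that $2n/(k\sqrt{k})\to\rho$ and $0<\rho_-<\rho<\rho_+$. There is a
coupling in which $W_k(\rho_-)\leq R_n\leq W_k(\rho_+)$, except with probability
$e^{-\Omega(n)}$.
\end{lemma}
\begin{proof}
Listing the symbols in order of arrival in the processes $X_c$, and likewise in
the $Y_c$, gives two independent infinite uniform sequences. Define $R_n$ from
their first $n$ symbols. The variable $W_k(\rho_\pm)$ is the length of a
repetition-free LCS of two prefixes whose lengths are Poisson with mean
$\rho_\pm k\sqrt{k}/2$. The claim follows from the Chernoff bound for these lengths.
\end{proof}

We use two standard facts about a Poisson process of Lebesgue intensity~\cite{LP}.
By the Mecke formula, the expected number of points with a given property is the
integral over $p$ of the probability that a point added at $p$ has the property;
the same holds for tuples of distinct points. By the Poincar\'e inequality, a
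functional that changes by at most one when a point is added has variance at most
the area of the domain.

We also need the upper tail in Ulam's problem. Let $L(T)$ be the size of a
longest chain in a Poisson process of intensity one in $[0,T]^2$.

\begin{theorem}[Sepp\"al\"ainen~\cite{Sep}]\label{th:sep}
For $x\geq2$,
\[
\lim_{T\to\infty}\frac1T\ln\PP(L(T)\geq xT)=-I(x),
\qquad I(x)=2x\cosh^{-1}(x/2)-2\sqrt{x^2-4}.
\]
\end{theorem}

Put $I=0$ on $[0,2]$. By concatenating chains along the diagonal we get
$\PP(L(jT)\geq jxT)\geq\PP(L(T)\geq xT)^j$, so
$\PP(L(T)\geq xT)\leq e^{-TI(x)}$ for every $T$. For $\lambda>0$, the maximum of
$\lambda x-I(x)$ is $4\sinh(\lambda/2)$, attained at $x=2\cosh(\lambda/2)$. Hence
$\PP(L(T)\geq\ell)\leq\exp(4T\sinh(\lambda'/2)-\lambda'\ell)$ for all $\ell\geq0$
and $\lambda'>0$. Summing over $\ell$ and letting $\lambda'$ decrease to
$\lambda$, we obtain
\begin{equation}\label{eq:mgf}
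\limsup_{T\to\infty}\frac1T\ln\EE\,e^{\lambda L(T)}\leq4\sinh(\lambda/2).
\end{equation}

\section{Existence of the limit}\label{sec:limit}
The next two lemmas trap the word model between point models. The first says that
the product structure of $X_c\times Y_c$ can only hurt.

\begin{lemma}\label{lem:wordupper}
For all $k$ and $\rho$, $\EE W_k(\rho)\leq\EE Q_k(\rho)$.
\end{lemma}
\begin{proof}
Let $U$ be an open subset of $(0,\mu)^2$, and let $U_x$ be its section at abscissa
$x$. Given $X_c$, the probability that $X_c\times Y_c$ misses $U$ is
$\exp(-|\bigcup_{x\in X_c}U_x|)\geq\exp(-\sum_{x\in X_c}|U_x|)$.
The last sum has mean $|U|$. By Jensen's inequality, $X_c\times Y_c$ misses $U$
with probability at least $e^{-|U|}$, and Lemma~\ref{lem:compare} applies.
\end{proof}

For the converse we confine each symbol to one small square on the diagonal, so
that different squares cannot repeat each other's symbols.

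\begin{lemma}\label{lem:wordlower}
For $0<\rho<\rho'$ and every positive integer $j$,
\[
\liminf_{k\to\infty}\frac{\EE W_k(\rho')}{k}\geq
\frac{\EE Q_j(\rho)-\sqrt{j}/2}{j}.
\]
\end{lemma}
\begin{proof}
Let $b=\lfloor k/j\rfloor$ and $\mu=\rho'\sqrt{k}/2$. Place $b$ squares of side
$s=\mu/b$ along the diagonal of $[0,\mu]^2$. The set $P_c$ of the word model meets
each square with probability $p=(1-e^{-s})^2$, independently for different
squares. When it does, a uniformly chosen point of the intersection is uniform in
that square. As $s\to0$, we have $bp\to\rho'^2j/4$. So $bp\geq a:=\rho^2j/4$ for
large $k$.

Define $P'_c$ by choosing one of the $b$ squares uniformly, and putting in it a
Poisson number, of mean $a$, of uniform points. If an open set $U$ covers a
fraction $u_i$ of the $i$th square, then
\[
\PP(P_c\cap U=\emptyset)\leq\prod_{i=1}^b(1-pu_i)
\leq\exp\Big(-\frac ab\sum_{i=1}^bu_i\Big)
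\leq\frac1b\sum_{i=1}^be^{-au_i}=\PP(P'_c\cap U=\emptyset).
\]
Thus $P'_c\preceq P_c$. For independent $P'_1,\ldots,P'_k$, the value of $Q$ is the
sum of its values in the $b$ squares. The number $\nu$ of symbols sent to a given
square is binomial with mean $k/b\geq j$, so
$\EE(j-\nu)^+\leq\frac12\EE|\nu-\EE\nu|\leq\frac12\sqrt{k/b}$.
By Lemma~\ref{lem:compare} and~\eqref{eq:insert},
\[
\EE W_k(\rho')\geq b\left(\EE Q_j(\rho)-\tfrac12\sqrt{k/b}\right).
\]
Now divide by $k$ and let $k\to\infty$.
\end{proof}

\begin{theorem}\label{th:limit}
For every $\rho>0$, the sequences $\EE W_k(\rho)/k$ and $\EE Q_k(\rho)/k$ have a
common limit $f(\rho)>0$. The function $f$ is nondecreasing, continuous and concave.
\end{theorem}
\begin{proof}
Let $f(\rho)=\limsup_k\EE Q_k(\rho)/k$, which is nondecreasing in $\rho$. For
$0<\theta<1$, keeping each point with probability $\theta^2$ shows that
$\EE Q_k(\theta\rho)\geq\theta^2\EE Q_k(\rho)$. Therefore
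$\theta^2f(\rho)\leq f(\theta\rho)\leq f(\rho)$, and $f$ is continuous.
Lemma~\ref{lem:wordlower} gives $\liminf_k\EE W_k(\rho)/k\geq f(\theta\rho)$ for
all $\theta<1$. Together with Lemma~\ref{lem:wordupper}, this shows that both
sequences converge to $f(\rho)$. The case $j=1$ of Lemma~\ref{lem:wordlower} shows
that $f$ is positive for large $\rho$, and hence for all $\rho$.

For concavity, let $\rho=(\rho_1+\rho_2)/2$ and consider the point model with $2j$
symbols. Its square contains two consecutive diagonal squares, of sides
$\rho_1\sqrt{2j}/4$ and $\rho_2\sqrt{2j}/4$. Let $P'_c$ be a Poisson process of
intensity two in one of them, chosen by a fair coin. Since
$\frac12(e^{-2u_1}+e^{-2u_2})\geq e^{-u_1-u_2}$, we have $P'_c\preceq P_c$. A symbol
sent to the $i$th square has $\rho_i^2j/4$ points on average. Arguing as in
Lemma~\ref{lem:wordlower},
\[
\EE Q_{2j}(\rho)\geq\EE Q_j(\rho_1)+\EE Q_j(\rho_2)-\sqrt{j}.
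\]
So $f$ is midpoint concave and, being continuous, concave.
\end{proof}

From now on, $\rho_c=\inf\{\rho:f(\rho)=1\}$.

\section{Upper bounds on the limit}\label{sec:upper}
We now trade each symbol for a number of points that are free of any repetition
constraint. After all symbols have been traded, only Ulam's problem is left.

\begin{theorem}\label{th:upper}
Let $\lambda>0$ and $g(m)=\ln\big(1+(e^\lambda-1)(1-e^{-m})\big)$. For all
$\rho>0$ and $m\geq0$,
\begin{equation}\label{eq:upper}
\lambda f(\rho)\leq\rho\sqrt{(1-e^{-\lambda})g'(m)}+g(m)-mg'(m).
\end{equation}
Consequently, $f(\rho)\leq\rho e^{-m/2}+1-(1+m)e^{-m}$ for all $m\geq0$, and
$\rho_c\geq2\ln2$.
\end{theorem}
\begin{proof}
Put $z=e^\lambda-1$ and $a=\rho^2k/4$, and work in the unit square. Take $j$
symbols, each with an independent Poisson process of intensity $a$. Add a further
Poisson process of intensity $s$, every point of which has a new symbol of its own.
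Let $Q$ and $U$ be the resulting optimum and insertion region, the latter
restricted to the unit square. Define
\[
\phi_j(s)=\ln\EE\,e^{\lambda Q},\qquad
\langle V\rangle=\EE(Ve^{\lambda Q})/\EE\,e^{\lambda Q}.
\]
Differentiating a Poisson expectation in $s$ amounts to adding one uniform point.
So~\eqref{eq:insert} gives
\[
\phi_j'(s)=z\langle|U|\rangle,\qquad
\phi_{j+1}(s)-\phi_j(s)=\ln\big(1+z\langle1-e^{-a|U|}\rangle\big)
\leq g\big(a\langle|U|\rangle\big),
\]
where the inequality is Jensen's. As $g$ is concave, it lies below its tangent at
$m$. With $C=g(m)-mg'(m)$ and $h=ag'(m)/z$, we get
\begin{equation}\label{eq:trade}
\phi_{j+1}(s)-\phi_j(s)-h\phi'_j(s)\leq C\qquad\text{for all $j$ and $s$.}
\end{equation}

For $0\leq t\leq k$, let $J_t$ be Poisson with mean $t$, and let
$\Psi(t)=\EE\,\phi_{J_t}(h(k-t))$. We may differentiate term by term, because
$0\leq\phi_{j+1}-\phi_j\leq\lambda$ and $0\leq\phi'_j\leq z$. The derivative is an
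average of left-hand sides of~\eqref{eq:trade}, so $\Psi(k)\leq\Psi(0)+Ck$.
By Jensen's inequality and $\EE(k-J_k)^+\leq\sqrt{k}$,
\[
\Psi(k)\geq\lambda\big(\EE Q_k(\rho)-\sqrt{k}\big).
\]
On the other hand, $\Psi(0)=\ln\EE\,e^{\lambda L(T)}$ with
$T=\sqrt{hk}=\frac12\rho k\sqrt{g'(m)/z}$. Now~\eqref{eq:upper} follows
from~\eqref{eq:mgf} and the identity $2\sinh(\lambda/2)=ze^{-\lambda/2}$.

Dividing~\eqref{eq:upper} by $\lambda$ and letting $\lambda\to0$ gives the first
consequence. For the second, take $m=\ln2$, so that $g(m)=\ln((e^\lambda+1)/2)$
and $g'(m)=\tanh(\lambda/2)$. As $\lambda\to\infty$, the right-hand side
of~\eqref{eq:upper} equals $\lambda+\rho-2\ln2+o(1)$. Hence $f(\rho)<1$ whenever
$\rho<2\ln2$.
\end{proof}

The choice $\lambda=1$, $m=0.55$ gives $f(1)\leq0.834$. The choice $m=\rho/2$ in
the first consequence gives
\begin{equation}\label{eq:secondupper}
f(\rho)\leq\rho-\rho^2/8+O(\rho^3).
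\end{equation}

\section{Structure of long chains}\label{sec:chains}
To match~\eqref{eq:secondupper}, we need long chains in which many repetitions can
be repaired at no cost. In this section points carry no symbols.

A \emph{$K$-necklace} is a sequence of nonempty sets of at most $K$ points, called
\emph{cells}, such that all the points have distinct heights, and each point of a
cell is strictly below and to the left of each point of every later cell. The
\emph{length} of a cell is the size of its longest chains, and the length of the
necklace is the sum of the lengths of its cells. A point is \emph{rigid} if it
lies in every longest chain of its cell. We will find necklaces of nearly optimal
length with only about half that many rigid points.

It is convenient to look for them in a periodic process. Let $N\geq3$ and $T$ be
integers. The \emph{$N$-periodic Poisson process} $\omega$ consists of a Poisson
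process of intensity one in $[0,N)\times(0,T)$, together with its horizontal
translates by multiples of $N$. Lemma~\ref{lem:compare} will later remove the
periodicity.

Fix $\nu\in\{N-1,N,N+1\}$. Independently of $\omega$ and of each other, choose two
sets of $\nu$ independent uniform points on the circle $\RR/N\mathbb{Z}$, and lift
them to $\RR$. Let $F_0$ be the right-continuous step function that goes up by one
at each point of the first set. Let $B_T$ be the left-continuous step function that
goes down by one at each point of the second. Normalize so that $F_0(0)=B_T(0)=0$.

A \emph{route} consists of numbers $x_0\leq x_1$ and a chain $\Gamma\subset\omega$
with abscissae in $[x_0,x_1]$. Its \emph{score} is $F_0(x_0)+|\Gamma|+B_T(x_1)$,
which is unchanged by translation by $N$. Let $M$ be the maximum score, and call
the routes attaining it \emph{optimal}. A height is \emph{pivotal} if every optimal
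route has a point at that height. Define
\begin{align*}
F_t(x)&=\max\{F_0(x_0)+|\Gamma|:\ x_0\leq x,\
  \Gamma\subset\omega\cap([x_0,x]\times(0,t])\text{ a chain}\},\\
B_t(x)&=\max\{|\Gamma|+B_T(x_1):\ x_1\geq x,\
  \Gamma\subset\omega\cap([x,x_1]\times(t,T))\text{ a chain}\}.
\end{align*}
Then $S_t=F_t+B_t$ is a function on the circle, and $\max S_t=M$ for every $t$.
We refer to the jumps of $F_t$ as \emph{up-steps} and to those of $B_t$ as
\emph{down-steps}, and we think of $t$ as time. The steps cut the circle into
\emph{spacings}. A spacing is \emph{maximal} if $S_t=M$ on it. Such a spacing
starts at an up-step and ends at a down-step.

\begin{lemma}\label{lem:dynamics}
At each fixed time, the up-steps and the down-steps are two independent sets of
$\nu$ independent uniform points. They evolve as the following Markov process.
Locations $x'$ of the circle ring at rate one per unit length. When $x'$ rings, the
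first down-step to its right, at $x$ say, moves to $x'$. Then the first up-step to
the right of $x$, at $x''$ say, moves to $x$. Thus
\begin{equation}\label{eq:move}
S_t=S_{t-}-\indic_{(x',x]}+\indic_{[x,x'')}.
\end{equation}
The time $t$ of a ring is pivotal if and only if $(x',x]$ contains all maximizers
of $S_{t-}$.
\end{lemma}
\begin{proof}
At a point $(x,t)$ of $\omega$, the definitions give
$F_t=F_{t-}+\indic_{[x,x'')}$ and $B_{t-}=B_t+\indic_{(x',x]}$, extended
periodically. Here $x''$ is the first up-step of $F_{t-}$ after $x$, and $x'$ is the
last down-step of $B_t$ before $x$. So the up-steps follow Hammersley's dynamics,
in which a uniformly chosen location attracts the first particle on its right. In
reversed time, the down-steps follow the mirror image of these dynamics.

Both dynamics have total jump rate $N$. A move of one particle across an empty
stretch has rate density one in the first, and the reverse move has rate density
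one in the second. Hence both preserve the uniform distribution, and each is the
time reversal of the other. This gives the distribution at a fixed time, since
$F_t$ and $B_t$ depend on independent data. It also shows that, in forward time,
the down-steps move as stated, independently of $F_0$. A move of a down-step from
$x$ at time $t$ means that $(x,t)\in\omega$, which determines the move of the
up-step.

Finally, the best score of a route with no point at height $t$ is the maximum of
$F_{t-}+B_t=S_{t-}-\indic_{(x',x]}$. This proves the last assertion.
\end{proof}

List the steps of $S_t$ around the circle, starting from a uniformly chosen one.
The pattern of ups and downs is then uniform among the $\binom{2\nu}{\nu}$
possibilities. The lengths of the spacings are independent of the pattern, and
uniform on the simplex with sum $N$. Write $C_j=\binom{2j}{j}/(j+1)$ for the
Catalan numbers.

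\begin{lemma}\label{lem:size}
Let $\nu=N$. The expected number of pivotal heights is at most $T$. Moreover, for
fixed $N$, with probability tending to one as $T\to\infty$, the chain of every
optimal route has width at most $T-N$ and size between $(2-4/N)T$ and $2T$.
\end{lemma}
\begin{proof}
Consider first any of the three values of $\nu$. A given spacing is maximal with
probability $C_\nu/\binom{2\nu}{\nu}=1/(\nu+1)$. So the set $\{x:S_t(x)=M\}$ has
expected measure $N/(\nu+1)$. Adding a point $(x,t)$ and its translates increases
$M$ exactly when $x$ is in this set, up to a null set of $x$. By the Mecke formula,
the expected number of pivotal heights is $TN/(\nu+1)$, which proves the first
assertion. For the same reason, if we let $T$ grow while keeping the terminal
function, $\EE M$ increases at rate $N/(\nu+1)$. Thus $\EE M=TN/(\nu+1)+O(N)$.

Let $H_\nu$ be the maximum of $|\Gamma|-\frac{\nu}{N}\,\mathrm{width}(\Gamma)$ over
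all chains of $\omega$. The functions $F_0(x)$ and $-B_T(x)$ stay within $\nu$ of
$\nu x/N$, so $|M-H_\nu|\leq2\nu$. By the Poincar\'e inequality, $H_\nu$ has
variance at most $NT$. Hence $H_\nu/T\to N/(\nu+1)$ in probability.

Now let $\nu=N$, and let the chain of an optimal route have size $\Lambda$ and
width $\Delta$. Then
\[
H_N-4N\leq\Lambda-\Delta\leq H_N,\qquad
\Lambda-\Delta+\frac{\Delta}{N}\leq H_{N-1},\qquad
\Lambda-\Delta-\frac{\Delta}{N}\leq H_{N+1}.
\]
Up to errors that tend to zero in probability, these inequalities give
\[
\frac{N^2}{(N+1)(N+2)}\leq\frac{\Delta}{T}\leq\frac{N}{N+1}
\qquad\text{and}\qquad
\frac{2N}{N+2}\leq\frac{\Lambda}{T}\leq\frac{2N}{N+1}.
\]
The second assertion follows.
\end{proof}

From here on $\nu=N$. The next lemma shows that pivotal heights are rarely far
apart. Its uniformity in $N$ is essential.

\begin{lemma}\label{lem:gaps}
For every $\xi>0$ there are integers $J$ and $N_0$ such that, for all $N\geq N_0$
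and all $T$, any given interval of length $J$ in $(0,T)$ is free of pivotal heights
with probability at most $\xi$.
\end{lemma}
\begin{proof}
Call a state \emph{good} if all maximal spacings lie in an arc of at most $r$
consecutive spacings, which begins and ends with a maximal one, and the spacings
of this arc and the one preceding it have lengths in $[\gamma,1/\gamma]$.

Two maximal spacings are an even number of steps apart. For $1\leq j\leq N/2$, the
expected number of pairs of them at cyclic distance $2j$ is at most
\[
2N\,C_jC_{N-j}\Big/\binom{2N}{N}\leq2C_jC_{N-j}/C_N=O(j^{-3/2}),
\]
uniformly in $N$. This bound is summable. Also, a spacing is shorter than $\gamma$
or longer than $1/\gamma$ with probability at most $3\gamma$, independently of the
pattern. So we can choose $r$, and then $\gamma$, such that for all $N>r$ the state
at a fixed time is good with probability at least $1-\xi/2$.

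We claim that, starting from a good state, a pivotal time occurs within one unit of
time with probability at least
\[
c=\big((1-e^{-\gamma/r})e^{-1/\gamma}\big)^r.
\]
Let the arc start at $u$, and let $d_1<\cdots<d_s$ be its down-steps, where
$s\leq r$. Then $[u,d_1]$ is the first maximal spacing, and the arc is $[u,d_s]$.
There are two kinds of rings outside the arc.
\begin{itemize}
\item A ring may move a down-step that lies outside the arc. That step does not end
a maximal spacing. So in~\eqref{eq:move} we have $S_{t-}\leq M-1$ on $(x',x]$ and
$S_{t-}\leq M-2$ on $(x,x'')$. The maximal spacings and the down-steps of the arc do
not change.
\item A ring between $u$ and the preceding down-step moves $d_1$. If $s=1$, its
time is pivotal. If $s>1$, it destroys the maximal spacing $[u,d_1]$. Just after
$d_1$, the function was equal to $M-1$ until the next step. If that step was an
up-step, it began the maximal spacing ending at $d_2$; otherwise it was $d_2$
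itself. In both cases~\eqref{eq:move} makes $[d_1,d_2]$ the first maximal spacing,
and leaves those after $d_2$ unchanged.
\end{itemize}
Until a ring of the second kind or a ring in the arc occurs, the interval
$(u-\gamma,u)$ contains no down-step. The arc has length at most $r/\gamma$. Hence,
with probability at least $(1-e^{-\gamma/r})e^{-1/\gamma}$, a ring of the second
kind occurs within time $1/r$ and before any ring in the arc. If $s>1$, we are then
in the same situation with the arc $[d_1,d_s]$. It has one down-step fewer, and it
is preceded by the interval $(u,d_1)$, which has length at least $\gamma$ and no
down-step. At the following stage $(d_1,d_2)$ plays this role, and so on. Applying
the strong Markov property at most $r$ times proves the claim.

Let $p_j$ be the probability that the first $j$ units of the given interval contain
no pivotal time. By the claim, $p_j-p_{j+1}\geq c(p_j-\xi/2)$. Thus
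$p_J\leq\xi/2+(1-c)^J$, which is at most $\xi$ for large $J$.
\end{proof}

\begin{proposition}\label{prop:necklace}
For every $\eta>0$ there is $K$ with the following property. For every $\eps>0$
there are $N$ and $T$ such that, using independent auxiliary randomness, one can
select a $K$-necklace from the $N$-periodic Poisson process in $[0,T]^2$ whose
length is always at most $2T$, whose expected length is at least $(2-\eps)T$, and
whose expected number of rigid points is at most $(1+\eta)T$.
\end{proposition}
\begin{proof}
Choose $0<\zeta<\min\{1,\eta/20\}$ so small that
\begin{equation}\label{eq:zeta}
(e/\zeta)^{\zeta}\,(4e^2\zeta/\eta^2)^{\eta/2}<1.
\end{equation}
Take $J$ and $N_0$ from Lemma~\ref{lem:gaps} with $\xi=\zeta^2$. Put
$h=\lceil3(2J+3)/\zeta^2\rceil$ and $K=h(h+1)$. These depend only on $\eta$. Fix
$N>\max\{N_0,h,4/\eps\}$, and let $T$ be large.

Among the optimal routes, take one whose chain $\Gamma$ has the most points.
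Translate it so that its first abscissa is in $[0,N)$. If the bounds on width and
size in Lemma~\ref{lem:size} fail, select the empty necklace. Otherwise
$\Gamma\subset[0,T]^2$, and we will build a necklace of length $|\Gamma|$. This gives
the two assertions about length.

The pivotal heights cut $(0,T)$ into open \emph{gaps}. Call a gap \emph{small} if it
has duration at most $2J+1$, it contains at most $h$ points of $\Gamma$, and it is
bounded by the heights of two points $q,q'\in\Gamma$ whose abscissae differ by at
most $h$.

Let $\pi$ be the part of $\Gamma$ in a small gap, and let $p\in\pi$. Some optimal
route has a chain $\Gamma'$ with no point at the height of $p$. After a translation,
$\Gamma'$ passes through $q$, and through $q'+(jN,0)$ for some integer $j$. Let
$\pi'$ be its part in the gap. Exchange $\pi$ and $\pi'$ between the two routes,
translating the remainders by $jN$ and $-jN$. The new routes have scores
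$M\pm(|\pi'|-|\pi|-jN)$, so both are optimal and $|\pi'|=|\pi|+jN$. The choice of
$\Gamma$ forces $j\leq0$, and then $|\pi|<N$ forces $j=0$. Thus $\pi'$ is a chain
between $q$ and $q'$ that avoids $p$ and has the same size as $\pi$.

For each small gap with $\pi\neq\emptyset$, form a cell from $\pi$ and one such
$\pi'$ for each $p\in\pi$. It has at most $K$ points, and their heights are distinct
because $h<N$. Its length is $|\pi|$ by optimality, and none of its points is rigid.
Make each remaining point of $\Gamma$ a cell by itself. We obtain a $K$-necklace of
length $|\Gamma|$. Its rigid points are the points of $\Gamma$ at pivotal heights or
in gaps that are not small. By Lemma~\ref{lem:size}, it remains to show that the
latter number at most $\eta T$ on average.

Mark each interval $(i,i+1)$, for $0\leq i<T$, that meets a gap which is not small;
mark nothing if we selected the empty necklace. If $(i,i+1)$ meets a gap of duration
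greater than $2J+1$, that gap contains $(i-J,i)$ or $(i+1,i+1+J)$. So such gaps
cause at most $2\zeta^2T$ marks on average. Apart from the first and last gaps, at
most $2T/h+T/h$ other gaps are not small, and each causes at most $2J+3$ marks.
Hence the expected number of marks is at most $4\zeta^2T$ for large $T$. With
probability at least $1-4\zeta$, there are at most $\zeta T$ marks.

There are at most $(e/\zeta)^{\zeta T}$ sets of at most $\zeta T$ unit intervals.
Fix one, and let $m=\lceil\eta T/2\rceil$. The points of a chain have distinct
heights, so the Mecke formula applies to them despite the periodicity. The expected
number of chains of size $m$ in $[0,T]^2$ with heights in the fixed intervals is
therefore at most
\[
\frac{(\zeta T^2)^m}{(m!)^2}\leq(4e^2\zeta/\eta^2)^{\eta T/2}.
\]
By~\eqref{eq:zeta}, with probability $1-o(1)$ none of the sets of intervals carries
such a chain. Consequently, the expected number of points of $\Gamma$ in gaps that
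are not small is at most $\eta T/2+2T(4\zeta+o(1))\leq\eta T$.
\end{proof}

\section{Lower bounds on the limit}\label{sec:lower}
We build a chain in stages. A symbol is withheld from later stages only if it has
been used at a rigid point. Most other repetitions are repaired at the end.

\begin{theorem}\label{th:second}
As $\rho\to0$, we have $f(\rho)=\rho-\rho^2/8+o(\rho^2)$.
\end{theorem}
\begin{proof}
In view of~\eqref{eq:secondupper}, only the lower bound is needed. Fix
$\eta,\rho,\eps\in(0,\frac12)$ and a positive integer $b$. Take $K,N,T$ from
Proposition~\ref{prop:necklace}. Let $\mu=\rho\sqrt{k}/2$, and put
\[
d=\left\lceil\frac{(1+2\eta)\rho k}{2b}\right\rceil,\qquad
k_i=k-id\quad(0\leq i<b).
\]
For large $k$ we have $k_i\geq(1-\rho)k\geq k/2$.

Place $b$ squares of side $\mu/b$, one for each \emph{stage}, along the diagonal of
$[0,\mu]^2$. Along the diagonal of the square of stage $i$, place
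$\lfloor\mu\sqrt{k_i}/(bT)\rfloor$ \emph{boxes} of side $T/\sqrt{k_i}$. In each of
these boxes, give each symbol an independent horizontally periodic Poisson process
of intensity one and period $N/\sqrt{k_i}$. Such a process misses a subset of its
box with probability $e^{-u}$, where $u$ is the area of the projection of the subset
onto one period. Projection does not increase area. So, by Lemma~\ref{lem:compare},
the expected optimum of this model is at most $\EE Q_k(\rho)$.

At stage $i$, exactly $k_i$ symbols are \emph{allowed}, and they are determined by
the earlier stages. In each box, the points of the allowed symbols form, after
dilation by $\sqrt{k_i}$, an $N$-periodic Poisson process in $[0,T]^2$. Select a
necklace in each box as in Proposition~\ref{prop:necklace}, without looking at the
symbols. These selections are independent and, after dilation, identically
distributed. The expected number of rigid points in the stage is at most
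$(1+\eta)\rho k/(2b)$. By the law of large numbers, there are at most $d$ of them
with probability $1-o(1)$. If there are more, discard the necklaces of the stage.
Then disallow $d$ further symbols, including all those of the retained rigid points.

All retained cells together form a $K$-necklace. Each stage has length at most
$\rho k/b$, and so has at most $\rho k/b$ cells and $K\rho k/b$ points. Since
$\sqrt{1-x}\geq1-x/2-x^2/2$ on $[0,1]$, the expected total length is at least
\begin{equation}\label{eq:length}
\Big(1-\frac\eps2\Big)\frac{\rho}{b}\sum_{i=0}^{b-1}\sqrt{kk_i}-o(k)
\geq\Big(1-\frac\eps2\Big)\Big(\rho-\frac{(1+2\eta)\rho^2}{8}-\rho^3\Big)k-o(k).
\end{equation}

Condition on the positions of all cells. The numbers $k_i$ are deterministic, so the
positions in a stage are independent of everything in earlier stages. Also, points at
distinct heights are not translates of each other. Hence, if we reveal the symbols of
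the necklace in order of height, each is conditionally uniform over a set of at least
$k/2$ symbols. Call a pair of points with the same symbol a \emph{conflict}. A given
pair is a conflict with probability at most $2/k$, and two given distinct pairs are
both conflicts with probability at most $4/k^2$. Therefore:
\begin{itemize}
\item The expected number of conflicts within a single stage, summed over all stages,
is at most $b\cdot\frac12(K\rho k/b)^2\cdot2/k=K^2\rho^2k/b$.
\item The expected number of pairs of distinct conflicts that touch a common cell is
at most $\rho k\,(K\cdot K\rho k)^2\cdot4/k^2=4K^4\rho^3k$.
\end{itemize}
Delete all cells touched by these conflicts. The expected loss of length is at most
$2K^3\rho^2k/b+12K^5\rho^3k$.

Each surviving cell is in at most one conflict, and each surviving conflict joins
different stages. Its earlier point is not rigid, since its symbol was still allowed
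later. So in every surviving cell we can pick a longest chain that avoids the earlier
point of a conflict, if the cell contains one. The union of these chains is
repetition-free. Subtract the loss from~\eqref{eq:length}, let $k\to\infty$, and then
let $b\to\infty$ and $\eps\to0$. As $K$ depends only on $\eta$, we get
\[
f(\rho)\geq\rho-\frac{(1+2\eta)\rho^2}{8}-(1+12K^5)\rho^3.
\]
Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

The symbols left unused by a chain define a smaller copy of the same problem. This
lets us carry information from small $\rho$ to all $\rho$.

\begin{theorem}\label{th:lower}
We have $\rho_c<2$, and $f(\rho)\geq\rho-\rho^2/4$ for $0<\rho\leq2$.
\end{theorem}
\begin{proof}
Let $v(\rho)=\sqrt{1-f(\rho)}$ and $v(0)=1$. We claim that, for $\rho\geq0$ and
$\sigma>0$,
\begin{equation}\label{eq:continue}
v\big(\rho+\sigma v(\rho)\big)\leq v(\rho)\,v(\sigma).
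\end{equation}
We may assume that $\rho>0$ and $v=v(\rho)>0$. In the point model with parameter
$\rho+\sigma v$, take a largest repetition-free chain in $[0,\rho\sqrt{k}/2]^2$. Let
$k'$ be the number of symbols it does not use, and let $j=\lfloor v^2k\rfloor$.
By~\eqref{eq:conc}, $\EE|k'-j|=o(k)$. The remaining diagonal square is independent of
the first, and its side is $\sigma v\sqrt{k}/2\geq\sigma\sqrt{j}/2$. Using only the
$k'$ unused symbols there, we extend the chain by at least $\EE Q_j(\sigma)-o(k)$
points on average. Hence $f(\rho+\sigma v)\geq1-v^2+v^2f(\sigma)$, which
is~\eqref{eq:continue}.

Put $\kappa=(1-v(\sigma))/\sigma>0$. Define $\rho_0=0$ and
$\rho_{i+1}=\rho_i+\sigma v(\rho_i)$. By~\eqref{eq:continue},
\[
v(\rho_i)\leq v(\sigma)^i
\qquad\text{and}\qquad
v(\rho_{i+1})\leq v(\rho_i)-\kappa(\rho_{i+1}-\rho_i).
\]
So $v(\rho_i)\to0$ and $0\leq v(\rho_i)\leq1-\kappa\rho_i$. As $v$ is nonincreasing
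and $\rho_{i+1}-\rho_i\leq\sigma$, it follows that
\[
\rho_c\leq1/\kappa
\qquad\text{and}\qquad
v(\rho)\leq\big(1-\kappa(\rho-\sigma)\big)^+\quad\text{for all }\rho.
\]
By Theorem~\ref{th:second}, $\kappa=\frac12+\frac{\sigma}{16}+o(\sigma)$ as
$\sigma\to0$. A small fixed $\sigma$ gives $\rho_c<2$. Letting $\sigma\to0$ gives
$v(\rho)\leq1-\rho/2$ for $\rho\leq2$, as required.
\end{proof}

The bound $f(\sigma)\geq1-e^{-\sigma}$ of~\cite{FK} already gives
$\liminf_{\sigma\to0}\kappa\geq\frac12$. Thus Section~\ref{sec:chains} is needed only
for the coefficient $1/8$ and for the strictness of $\rho_c<2$.

\section{Tail bounds}\label{sec:tails}
We first transfer the limit to sequences of fixed length.

\begin{theorem}\label{th:tail}
If $k\to\infty$ and $2n/(k\sqrt{k})\to\rho\in(0,\infty)$, then for every $\eps>0$ and
all large $k$,
\[
\PP\big(|R_n-f(\rho)k|\geq\eps k\big)\leq e^{-\eps^2k}.
\]
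\end{theorem}
\begin{proof}
Choose $\rho_-<\rho<\rho_+$ with $|f(\rho_\pm)-f(\rho)|<\eps/10$. For large $k$,
Theorem~\ref{th:limit} gives $|\EE W_k(\rho_\pm)-f(\rho)k|\leq\eps k/5$. By
Lemma~\ref{lem:depoisson} and~\eqref{eq:conc}, the probability is at most
$2e^{-2(4\eps/5)^2k}+e^{-\Omega(n)}$. This is at most $e^{-\eps^2k}$ for large $k$.
\end{proof}

It remains to pass from almost all symbols to all of them. No logarithm appears,
because we may collect the missing symbols in any order. With $j$ of them missing,
the wait for the next one in the word model is of order $1/\sqrt{j}$.

\begin{theorem}\label{th:full}
If $k\to\infty$ and $2n/(k\sqrt{k})\to\rho\in(\rho_c,\infty)$, then
$\PP(R_n\neq k)=e^{-\Theta(\sqrt{k})}$.
\end{theorem}
\begin{proof}
A given symbol is absent from the first sequence with probability
$(1-1/k)^n=e^{-O(\sqrt{k})}$. This gives the lower bound.

For the upper bound, let $\delta=(\rho-\rho_c)/2$ and $\eps=(\delta/24)^2$. By
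Lemma~\ref{lem:depoisson}, it suffices to bound $\PP(W_k(\rho_c+\delta)\neq k)$. Since
$f(\rho_c)=1$, Theorem~\ref{th:limit} and~\eqref{eq:conc} show that, except with
probability $e^{-\Omega(k)}$, the word model has a repetition-free chain in
$[0,\rho_c\sqrt{k}/2]^2$ that misses at most $\eps k$ symbols.

Starting at time $\rho_c\sqrt{k}/2$, wait until some missing symbol $c$ has arrived in
both $X_c$ and $Y_c$. Append the corresponding point to the chain, and start waiting
afresh. Let $\tau_j$ be the wait when $j$ symbols are missing. By the strong Markov
property these waits are independent, and
\[
\PP(\tau_j>t)=\big(1-(1-e^{-t})^2\big)^j\leq(\cosh t)^{-j}
\leq\frac{1}{\cosh(t\sqrt{j})}\leq2e^{-t\sqrt{j}}.
\]
The first inequality is $(2-x)(1+x^2)\leq2$ with $x=e^{-t}$. The second holds because
$t^{-2}\ln\cosh t$ is decreasing. So $\sqrt{j}\,\tau_j$ is stochastically at most
$\ln2$ plus a standard exponential variable. As $1/(1-x)\leq4^x$ on $[0,\frac12]$,
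\[
\EE\,e^{\tau_j/2}\leq\frac{2^{1/(2\sqrt{j})}}{1-1/(2\sqrt{j})}\leq8^{1/(2\sqrt{j})}.
\]
The product of these bounds over $j\leq\eps k$ is at most $e^{3\sqrt{\eps k}}$. By
Markov's inequality, the total wait exceeds $\delta\sqrt{k}/2$ with probability at most
\[
\exp\big(3\sqrt{\eps k}-\delta\sqrt{k}/4\big)=e^{-\delta\sqrt{k}/8}.
\]
If it does not, then $W_k(\rho_c+\delta)=k$.
\end{proof}

We can now assemble Theorem~\ref{th:main}. Theorem~\ref{th:limit} provides $f$, and
Theorems~\ref{th:upper}, \ref{th:second}, and~\ref{th:lower} give the stated estimates
of $f$ and $\rho_c$. The first item follows from Theorem~\ref{th:tail}, because
$0\leq R_n\leq k$. The second follows from Theorem~\ref{th:tail} with
$\eps=1-f(\rho)$ when $\rho<\rho_c$, and from Theorem~\ref{th:full} when
$\rho>\rho_c$.

\begin{thebibliography}{99}

\bibitem{Adi}
S.~S. Adi, M.~D.~V. Braga, C.~G. Fernandes, C.~E. Ferreira, F.~V. Martinez,
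M.-F. Sagot, M.~A. Stefanes, C.~Tjandraatmadja, and Y.~Wakabayashi.
Repetition-free longest common subsequence.
\emph{Discrete Appl. Math.}, 158:1315--1324, 2010.

\bibitem{AD}
D.~Aldous and P.~Diaconis.
Hammersley's interacting particle process and longest increasing subsequences.
\emph{Probab. Theory Related Fields}, 103:199--213, 1995.

\bibitem{BGT}
M.~Bayati, D.~Gamarnik, and P.~Tetali.
Combinatorial approach to the interpolation method and scaling limits in sparse
random graphs. \emph{Ann. Probab.}, 41:4080--4115, 2013.

\bibitem{FK}
C.~G. Fernandes and M.~Kiwi.
Repetition-free longest common subsequence of random sequences.
\emph{Discrete Appl. Math.}, 210:75--87, 2016. Results are quoted from
arXiv:1305.4883.

\bibitem{FM}
P.~A. Ferrari and J.~B. Martin.
Multiclass Hammersley--Aldous--Diaconis process and multiclass-customer queues.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 45:250--265, 2009.

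\bibitem{FL}
S.~Franz and M.~Leone.
Replica bounds for optimization problems and diluted spin systems.
\emph{J. Stat. Phys.}, 111:535--564, 2003.

\bibitem{Ganesan}
G.~Ganesan.
Coloured and dependent planar matchings of random bipartite graphs.
arXiv:2301.04798, 2023.

\bibitem{GT}
F.~Guerra and F.~L. Toninelli.
The thermodynamic limit in mean field spin glass models.
\emph{Comm. Math. Phys.}, 230:71--79, 2002.

\bibitem{KLM}
M.~Kiwi, M.~Loebl, and J.~Matou\v{s}ek.
Expected length of the longest common subsequence for large alphabets.
\emph{Adv. Math.}, 197:480--498, 2005.

\bibitem{LP}
G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{McD80}
C.~McDiarmid.
Clutter percolation and random graphs.
\emph{Math. Programming Stud.}, 13:17--25, 1980.

\bibitem{McD89}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

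\bibitem{PT}
D.~Panchenko and M.~Talagrand.
Bounds for diluted mean-fields spin glass models.
\emph{Probab. Theory Related Fields}, 130:319--336, 2004.

\bibitem{Sankoff}
D.~Sankoff.
Genome rearrangement with gene families.
\emph{Bioinformatics}, 15:909--917, 1999.

\bibitem{Sep}
T.~Sepp\"al\"ainen.
Large deviations for increasing sequences on the plane.
\emph{Probab. Theory Related Fields}, 112:221--244, 1998.

\end{thebibliography}

\end{document}
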